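# Pick-and-Drop Sampling Can Be Exponentially Stronger than Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream over $\{1,\dots,n\}$ with frequency vector $f$ has second moment $f^Tf$. We study the more general moment $f^TKf$, where $K$ is a fixed symmetric matrix with unit diagonal and entries in $[0,1]$. For every constant $\delta>0$ and all large $m$ we give an explicit $K$, with $n=m^{O(1/\delta)}$, on which sampling and sketching are exponentially far apart.

For constant $\epsilon$, a new form of pick-and-drop sampling computes a $(1\pm\epsilon)$-approximation with $O(\log^2 m\log\log m)$ bits, in one pass over any insertion-only stream of length polynomial in $m$. In contrast, every linear sketch, mergeable summary or strict turnstile algorithm needs $\Omega(m^{1/2-\delta}/\alpha^{3/2})$ bits to obtain an $\alpha$-approximation on vectors of total frequency at most $m$. The exponent $1/2$ is the best possible for mergeable summaries of this moment. We also obtain a monotone norm with an exponential gap for constant-factor approximation.

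The sampler works whenever $K$ satisfies the Cauchy–Schwarz inequality on non-negative vectors up to a constant factor. We show that graphs of large girth yield such matrices.

## 1 Introduction

Let $D=(x_1,\dots,x_m)$ be a stream over $[n]$ with frequency vector $f$. Call an $n\times n$ matrix $K$ a *similarity* if it is symmetric, its entries lie in $[0,1]$, and its diagonal entries equal $1$. Write $Q(u,v)=u^TKv$ and $Q(u)=Q(u,u)$. The *$K$-moment* of $D$ is
$$F=Q(f)=\sum_{s,t\in[m]}K(x_s,x_t).\tag{1}$$
The identity matrix gives the second frequency moment $F_2$.

Alon, Matias and Szegedy [3] approached frequency moments in two ways, by sampling positions of the stream and by linear sketching. Sketching became the dominant method. It gave the optimal exponent for large moments [17], as well as general results for frequency sums [8] and symmetric norms [6].

Braverman and Ostrovsky [9] returned to sampling. Their *pick-and-drop* method holds an element, counts its later occurrences, and releases it if the count grows too slowly. For $F_k$ with $k\ge3$ it saved almost a logarithmic factor over the known sketches, and it led to an optimal bound for $k>3$ [7]. We ask how large the advantage of this kind of sampling can be.

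We use the following terms.

- An *$\alpha$-approximation* is an estimate that lies in $[F,\alpha F]$ with probability at least $2/3$.
- In an *$S$-bit sketch*, $S\ge1$, the vector $f$ is split arbitrarily into non-negative integer parts. Each part is mapped to $S$ bits, and the estimate is computed from these strings. The maps may differ, may share unlimited randomness, and may be arbitrarily complex. This covers linear sketches stored in $S$ bits and mergeable summaries [1].
- A *strict turnstile* algorithm makes one pass over insertions and deletions that never make a frequency negative.

Our main result is Theorem 5.3. For every constant $\delta>0$ it gives an explicit similarity on $m^{O(1/\delta)}$ elements whose moment can be $(1\pm\epsilon)$-approximated with $O(\log^2m\log\log m)$ bits, for constant $\epsilon$, on every insertion-only stream of polynomial length. Sketches and strict turnstile algorithms need $\Omega(m^{1/2-\delta}/\alpha^{3/2})$ bits for an $\alpha$-approximation. Thus they need polynomial space even for a polynomially large error. Degree two is the first place where this can happen, since a linear function of $f$ needs only a counter. Corollary 5.5 transfers the gap to a norm, and Theorem 5.6 shows that over a quasi-polynomial universe a single merge already causes it. We do not optimize running time.

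Other separations between these models are known. Feldman et al. [12] showed that deterministic streaming algorithms for total symmetric functions can be made mergeable, and that this fails for promise problems and for problems with several valid answers. Triangle counting separates sampling from sketching under a promise on the degrees [19, 20]. We know of no earlier quadratic form or norm that takes polylogarithmic space on all insertion-only streams and polynomial space for mergeable summaries.

The moment (1) has also been studied directly. For general similarities it requires linear space in one pass [22], while the Gaussian kernel in fixed dimension admits small space [24]. For positive semidefinite similarities, $O(\sqrt m)$ uniform samples suffice [5]. Theorem 5.1 stores only polylogarithmically many elements for all such similarities, and uses $K$ only by evaluating it.

### Overview of Main Ideas

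Fix an expander graph, and let the stream list the rows of an $r\times N$ matrix of vertices, each row in sorted order. Consider two cases.

- Case 1: all entries are independent and uniform.
- Case 2: each column has a hidden uniform center, and its entries are independent random neighbors of that center.

A sampler distinguishes the cases easily. It picks one entry and counts the later entries within distance two. A sketch must compress each row without seeing the others and without knowing which entry belongs to which column. We prove that it can do little better than report a few entries and hope for two from the same column.

This is only a promise problem. The difficulty is to embed it in a statistic that sampling handles on *every* stream. Counting close pairs does not work: an early element can be close to many late elements that are far from each other, and nothing marks it in advance. A positive semidefinite $K$ excludes this behavior, but then $F=\|K^{1/2}f\|_2^2$ can be sketched as in [3]. We therefore need a weaker property. Define
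$$\kappa=\kappa(K)=\sup\left\{\frac{Q(u,v)^2}{Q(u)Q(v)}:\ u,v\ge0,\ u,v\neq0\right\}\ \ge 1.\tag{2}$$

If $\kappa$ is bounded, then most of $F$ comes from elements that are noticeable at all times after their arrival. Pick-and-drop sampling can keep such elements (Section 2). On a graph of large girth, a similarity that decays exponentially with distance has bounded $\kappa$, even if the graph is an expander (Section 3). Expansion then defeats all sketches (Section 4). Section 5 combines these facts.

## 2 Pick-and-Drop Sampling with Priorities

For $1\le s\le t\le m$ define
$$c_s(t)=1+2\sum_{s<j\le t}K(x_s,x_j),\qquad F[s,t]=\sum_{j=s}^t c_j(t),\qquad d_s=c_s(m).$$
Then $F[s,t]$ is the $K$-moment of $x_s,\dots,x_t$, and $F=\sum_s d_s$.

Let $B$ be an integer parameter and let $U_1,\dots,U_m$ be independent and uniform on $(0,1]$. The *priority* of position $s$ at time $t$ is $c_s(t)/U_s$. We define the *held* positions by downward induction on $s$. Let $\tau_s(t)$ be the $B$-th largest priority among the positions in $(s,t]$ that are held at time $t$, or $0$ if there are fewer than $B$. Put
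$$p_s(t)=\min\left\{1,\ \min_{s\le t'\le t}\frac{c_s(t')}{2\tau_s(t')}\right\},\tag{3}$$
where division by zero gives $\infty$. Position $s$ is held at time $t\ge s$ if $U_s\le p_s(t)$. In words, a sample is dropped once $B$ younger samples have more than half of its priority.

With $p_s=p_s(m)$, our estimate is
$$\tilde F=\sum_sX_s,\qquad X_s=\frac{d_s}{p_s}\,\mathbf 1[U_s\le p_s].$$
Counting forward from a sampled position comes from [3], and letting younger samples displace older ones comes from [9]. The priorities and the reweighting follow the priority sampling of Duffield, Lund and Thorup [11].

**Theorem 2.1.** *There is an absolute constant $C$ such that, if $0<\epsilon\le1/2$ and*
$$B\ge C\left(\kappa\epsilon^{-2}\log(1/\epsilon)+\log\log(4m)\right),\tag{4}$$
*then $P(|\tilde F-F|>\epsilon F)\le0.1$.*

*Proof.* The value $p_s$ and all $X_j$ with $j>s$ are determined by $U_{s+1},\dots,U_m$. Hence $E(X_s\mid U_{s+1},\dots,U_m)=d_s$, and the $X_s$ are uncorrelated. Define the deterministic quantities
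$$M_s=\max_{s\le t\le m}\frac{F[s,t]}{c_s(t)},\qquad z_s=\frac{d_sM_s}{F}.$$
By (3) and Lemma 2.2 below,
$$\operatorname{Var}X_s=d_s^2\,E\left(\frac1{p_s}-1\right)\le2d_s^2M_s\,E\max_{t}\frac{\tau_s(t)}{F[s,t]}\le\frac{44F}{B}\,d_sz_s.$$

Let $z^*=400\kappa/\epsilon$ and $A=\{s:z_s>z^*\}$. Lemma 2.3 below gives $\sum_{s\in A}d_s\le\epsilon F/100$. By Markov's inequality, $\sum_{s\in A}X_s\le\epsilon F/2$ with probability at least $0.98$. In that case the positions in $A$ contribute an error of at most $\epsilon F/2$.

For the other positions, Lemma 2.3 gives
$$\sum_{s\notin A}d_sz_s\le\int_0^{z^*}\min\{F,4\kappa F/z\}\,dz=4\kappa F\,(1+\ln(100/\epsilon)).$$
Their total variance is thus at most $176\kappa F^2(1+\ln(100/\epsilon))/B$. For large $C$, Chebyshev's inequality shows that their error exceeds $\epsilon F/2$ with probability at most $0.08$. ∎

### 2.1 Thresholds

**Lemma 2.2.** *If $B\ge2$ and $2^B\ge1+2\log_2m$, then for every $s$,*
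$$E\max_{s\le t\le m}\frac{\tau_s(t)}{F[s,t]}\le\frac{22}{B}.$$

*Proof.* Let $\tau^*(t)$ be the $B$-th largest priority among all positions in $(s,t]$, held or not, or $0$ if there are fewer than $B$. Then $\tau_s(t)\le\tau^*(t)$, and $\tau^*$ is non-decreasing.

The events $c_j(t)/U_j\ge y$, for $s<j\le t$, are independent, and their probabilities sum to at most $F[s,t]/y$. A union bound over sets of $B$ positions gives
$$P(\tau^*(t)\ge y)\le\left(\frac{eF[s,t]}{By}\right)^B.$$

Group the times $t$ by the value of $\lfloor\log_2F[s,t]\rfloor$. Since $1\le F[s,t]\le m^2$, there are at most $2^B$ groups. If $t'$ is the last time in the group of $t$, then $\tau^*(t)/F[s,t]\le2\tau^*(t')/F[s,t']$. The maximum $Z$ in the lemma therefore satisfies
$$P(Z\ge z)\le2^B\left(\frac{2e}{Bz}\right)^B=\left(\frac{4e}{Bz}\right)^B.$$
Integrating gives $EZ\le\frac{4e}{B}\cdot\frac{B}{B-1}\le\frac{22}B$. ∎

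### 2.2 A maximal inequality

A large $z_s$ means that at some time position $s$ looks much less important than it finally is. The next lemma bounds the total weight of such positions. It plays the role of the count of winning pairs in [9], and has the form of a weak-type Hardy–Littlewood inequality.

**Lemma 2.3.** *For every $z>0$ we have $\sum_{s:\,z_s>z}d_s\le4\kappa F/z$.*

*Proof.* For $J\subseteq[m]$ write $\mu(J)=\sum_{j\in J}d_j$. Let $A=\{s:z_s>z\}$. For $s\in A$ let $t_s$ attain the maximum in $M_s$, and put $J_s=[s,t_s]$. Since $\mu(J_s)\ge F[s,t_s]$,
$$\frac{c_s(t_s)}{\mu(J_s)}\le\frac1{M_s}\le\frac{d_s}{zF}.\tag{5}$$

Let $e_x$ be the unit vector of element $x$. For $j\in[m]$ define the non-negative vector
$$w_j=\sum_{s\in A:\ j\in J_s}\frac{e_{x_s}}{\mu(J_s)}.$$
We have $\sum_jd_jw_j=\sum_{s\in A}e_{x_s}$ and $d_s\le2Q(e_{x_s},f)$. Applying (2) and then the ordinary Cauchy–Schwarz inequality,
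$$\mu(A)\le2\sum_jd_jQ(w_j,f)\le2\sqrt{\kappa F}\sum_jd_j\sqrt{Q(w_j)}\le2\sqrt\kappa\,F\Big(\sum_jd_jQ(w_j)\Big)^{1/2}.\tag{6}$$

Expanding the last sum gives
$$\sum_jd_jQ(w_j)=\sum_{s,s'\in A}K(x_s,x_{s'})\frac{\mu(J_s\cap J_{s'})}{\mu(J_s)\mu(J_{s'})}.$$
For $s\le s'$ the fraction is at most $1/\mu(J_s)$, and it vanishes unless $s'\le t_s$. So the sum is at most $\sum_{s\in A}c_s(t_s)/\mu(J_s)$, which is at most $\mu(A)/(zF)$ by (5). Substituting in (6) yields $\mu(A)^2\le4\kappa F\mu(A)/z$. ∎

## 3 Similarities on Graphs of Large Girth

Let $G$ be a graph on $[n]$, let $g\ge1$ be an integer, and let $0<\theta\le1$. Define
$$K(x,y)=\theta^{\min\{\operatorname{dist}(x,y),\,g\}}.\tag{7}$$
It is classical that $\theta^{\operatorname{dist}}$ is positive semidefinite on a tree. We show that on non-negative vectors, a graph that is only locally a tree behaves almost as well.

**Theorem 3.1.** *If $G$ has girth greater than $4g$, then the similarity (7) has $\kappa\le4g^3$.*

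*Proof.* Let $u,v\ge0$, and split $Q(u,v)$ according to distance. Distance $0$ contributes at most $\|u\|_2\|v\|_2$. Distances $g$ and above contribute at most $\theta^g\|u\|_1\|v\|_1$. Each of these is at most $\sqrt{Q(u)Q(v)}$, because $K$ has unit diagonal and all its entries are at least $\theta^g$. Lemma 3.2 bounds the remaining distances. Altogether $\sqrt\kappa\le2+2(g-1)\sqrt g\le2g^{3/2}$. ∎

**Lemma 3.2.** *Under the same assumption, for $1\le j<g$ and $u,v\ge0$,*
$$\theta^j\sum_{\operatorname{dist}(x,y)=j}u_xv_y\le2\sqrt{j\,Q(u)Q(v)}.$$

*Proof.* By the girth assumption, every path of length at most $2g$ is the unique shortest path between its ends. For a vertex $z$ and $0\le h\le j$, let $W(z,h)$ be the sum of $v_yv_{y'}$ over the ordered pairs $(y,y')$ at distance $2h$ with midpoint $z$. In particular $W(z,0)=v_z^2$. No pair is counted twice, so
$$\sum_{z,h}\theta^{2h}W(z,h)\le Q(v).\tag{8}$$

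Fix $x$. Its ball of radius $j$ is a tree, which we root at $x$. For a vertex $z$ of this tree, let $b_x(z)$ be the total $v$-weight of the depth-$j$ vertices in the subtree of $z$. Put $b_x=b_x(x)$. Choose a vertex $z$ of the largest possible depth $i$ such that
$$b_x(z)\ge\left(1-\frac i{2j}\right)b_x.$$
The root qualifies, so such a vertex exists. We claim that
$$W(z,j-i)\ge\frac{b_x^2}{4j}.\tag{9}$$

If $i=j$, then $v_z\ge b_x/2$, and (9) follows. If $i<j$, the choice of $z$ implies that every child $z'$ satisfies $b_x(z)-b_x(z')\ge b_x/(2j)$. Two depth-$j$ vertices below different children are at distance $2(j-i)$ and have midpoint $z$. Hence
$$W(z,j-i)\ge\sum_{z'}b_x(z')\big(b_x(z)-b_x(z')\big)\ge b_x(z)\,\frac{b_x}{2j}\ge\frac{b_x^2}{4j}.$$

Now let $a(z,i)$ be the total $u$-weight of the vertices $x$ that chose the pair $(z,i)$. These groups are disjoint, and two members of one group are within distance $2i$. Therefore
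$$\sum_{z,i}\theta^{2i}a(z,i)^2\le Q(u).\tag{10}$$
By (9),
$$\theta^j\sum_xu_xb_x\le2\sqrt j\,\sum_{z,i}\theta^ia(z,i)\cdot\theta^{j-i}\sqrt{W(z,j-i)}.$$
The lemma follows from the Cauchy–Schwarz inequality, (8) and (10). ∎

## 4 Sketches of Unordered Rows

Let $G$ be a regular graph on $[n]$. Suppose that all eigenvalues of its normalized adjacency matrix, other than the top one, have absolute value at most $\lambda\le1$.

Let $Y_1,\dots,Y_r\in[n]^N$ be the rows of a random matrix. In Case 1 they are independent and uniform. In Case 2 we draw a uniform $Z\in[n]^N$, and then draw all entries $Y_{i,j}$ independently, each a uniform neighbor of $Z_j$. In both cases every single row is uniform.

Call a function on $[n]^N$ *symmetric* if it is invariant under permutations of the coordinates. Distances between distributions are in total variation. Put
$$\eta=2\left((1+2\sqrt\lambda)^N-1\right).$$

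**Theorem 4.1.** *Let $\phi_1,\dots,\phi_r:[n]^N\to\{0,1\}^S$ be symmetric, with $S\ge1$. The distributions of $(\phi_1(Y_1),\dots,\phi_r(Y_r))$ in the two cases are within distance $4r^2S^2/N+r\eta$.*

*Proof.* Work in Case 2 and fix $i$. Given $Z$, the tuple $\Phi=(\phi_1(Y_1),\dots,\phi_{i-1}(Y_{i-1}))$ is independent of $Y_i$, and its distribution depends only on the multiset of entries of $Z$. We may thus write $\Phi=\phi(Z)$, where $\phi$ is a random symmetric function that is independent of $(Z,Y_i)$ and has at most $rS$ output bits.

Apply Lemma 4.3 below to each choice of $\phi$, and average. The pair $(\Phi,\phi_i(Y_i))$ is then within distance $4rS^2/N+\eta$ of the product of its marginals. Summing over $i$ bounds the distance to the product of all $r$ marginals, which is the distribution in Case 1. ∎

### 4.1 Two rows

We use the density-restoring partition from query-to-communication lifting [14, 15], and include its proof.

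**Fact 4.2.** *For every $\phi:[n]^N\to\{0,1\}^S$ there is a partition of $[n]^N$ into cells $C$, each with a set $I(C)\subseteq[N]$, such that:*

1. *$\phi$ and the coordinates in $I(C)$ are constant on $C$.*
2. *If $T$ is disjoint from $I(C)$ and $x$ is uniform in $C$, then every value of $x_T$ has probability at most $(2/n)^{|T|}$.*
3. *The cell of a uniform point satisfies $E|I(C)|\le S+1$.*

*Proof.* Treat each fiber of $\phi$ separately. While its remaining part $R$ is non-empty, choose a maximal set $I$ for which some value $w$ of $x_I$ has probability at least $(2/n)^{|I|}$ in $R$. The empty set qualifies, so $I$ exists. Remove the cell $C=\{x\in R:x_I=w\}$. Property 1 is immediate, and property 2 follows from maximality.

Since $(2/n)^{|I|}|R|\le|C|\le n^{N-|I|}$, we have $|R|\le2^{-|I|}n^N$. In each fiber, all cells with $|I|\ge j$ lie in the set $R$ from which the first of them was removed. So $P(|I|\ge j)\le\min\{1,2^{S-j}\}$, and summing over $j\ge1$ gives property 3. ∎

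**Lemma 4.3.** *Let $(Z_j,Y_j)$, $j\in[N]$, be independent uniform directed edges of $G$. Let $\phi,\psi$ be symmetric functions with $S$ and $S'$ output bits. Then $(\phi(Z),\psi(Y))$ is within distance $(S+1)(S'+1)/N+\eta$ of the product of its marginals.*

*Proof.* Let $\nu$ be the distribution of $(Z,Y)$, and let $\nu_0$ be uniform on $[n]^N\times[n]^N$. Apply Fact 4.2 to $\phi$ and to $\psi$. Denote their cells by $C$ and $C'$, and the corresponding fixed sets by $I$ and $I'$.

Since $\phi$ is symmetric, permuting the coordinates of its partition preserves all three properties. Under a random permutation and $\nu_0$, the expectation of $|I\cap I'|$ is $E|I|\cdot E|I'|/N$. We may therefore fix the partitions so that
$$\nu_0(I\cap I'\ne\emptyset)\le(S+1)(S'+1)/N.\tag{11}$$

Write the density of a uniform directed edge, relative to a uniform pair of vertices, as $1+h(x,y)$. Let $(Hw)(x)=E_y\,h(x,y)w(y)$. The operator $H$ is the random walk operator minus the averaging operator. With norms taken under the uniform probability measure, $\|H\|_{2\to2}\le\lambda$ and $\|H\|_{1\to1}\le2$.

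Expanding the product of the $N$ densities gives
$$\nu(C\times C')=\nu_0(C\times C')\Big(1+\sum_{T\ne\emptyset}\beta_T(C,C')\Big),\qquad\beta_T(C,C')=\mathop{E}_{x\in C,\,y\in C'}\prod_{j\in T}h(x_j,y_j).$$
The outputs are determined by the cells. So the distance in the lemma is at most the sum of the positive parts of $\nu_0(C\times C')-\nu(C\times C')$, which is at most
$$\nu_0(I\cap I'\ne\emptyset)+\sum_{T\ne\emptyset}E_{\nu_0}\big(\mathbf 1[I\cap I'=\emptyset]\,|\beta_T|\big).\tag{12}$$

Fix $T$. If $I$ and $I'$ are disjoint, one of them contains at most half of $T$. Consider a cell $C'$ with $|T\cap I'|\le|T|/2$. Let $w$ be the density of $y_T$, relative to the uniform distribution, when $y$ is uniform in $C'$. Then $\beta_T(C,C')=E_{x\in C}(H^{\otimes T}w)(x_T)$. Under $\nu_0$ the cell $C$ is independent of $C'$, and hence
$$E_C|\beta_T(C,C')|\le\|H^{\otimes T}w\|_1.$$

By Fact 4.2, $w$ is the tensor product of the density of a point mass on $T\cap I'$ and a density on $T\setminus I'$ bounded by $2^{|T\setminus I'|}$. Use the $L_1$ bound on the first factor and the $L_2$ bound on the second:
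$$\|H^{\otimes T}w\|_1\le2^{|T\cap I'|}(2\lambda)^{|T\setminus I'|}\le(2\sqrt\lambda)^{|T|}.$$
The cells $C$ with $|T\cap I|\le|T|/2$ are treated in the same way. Thus the term of $T$ in (12) is at most $2(2\sqrt\lambda)^{|T|}$. These bounds sum to $\eta$, and (11) completes the proof. ∎

### 4.2 Deletions

Reductions from turnstile algorithms to linear sketches appear in [21, 2], for modular updates in [16], and for streams of polynomial length in [18]. We need only a sketch in our broader sense, which allows a short direct argument. As in [16], the input is masked by random updates.

**Lemma 4.4.** *Let $\mathcal A$ be a strict turnstile algorithm with $S$ bits of memory, and let $L\ge1$ be an integer. There is a randomized rule that turns the rows $Y_1,\dots,Y_r$ into a strict turnstile stream of length at most $2LrN$ with the same final frequencies. There is also an $S$-bit sketch of the rows whose output, in each of the two cases, is within distance $r\sqrt{S/L}$ of the output of $\mathcal A$ on this stream.*

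*Proof.* Treat the coins of $\mathcal A$ as shared randomness and fix them. The stream has $r$ phases. Each phase inserts $L$ blocks of $N$ elements, every block in sorted order. In phase $i$, the block at a uniformly random location is $Y_i$, and the other blocks are independent uniform decoys. After the last phase, all decoys are deleted.

Let $\omega_i$ be the memory at the end of phase $i$, and let $\omega_0$ be the initial memory. Let $\Pi_i$ consist of the location of $Y_i$ and the decoys that precede it in phase $i$. In the real run, $\omega_i$ is drawn from a distribution that depends on $(\omega_{i-1},\Pi_i,Y_i)$. Define an *ideal* run in which $\omega_i$ is drawn with $Y_i$ replaced by a fresh uniform block. In the ideal run, the sequence $(\Pi_i,\omega_i)_{i\le r}$ is independent of the rows.

We compare the runs one phase at a time. If the first $i-1$ phases are ideal, then given $\omega_{i-1}$ the blocks $R_1,\dots,R_L$ of a real phase $i$ are independent and uniform. The chain rule for mutual information gives
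$$\sum_{l=1}^L I(R_l;\omega_i\mid\omega_{i-1},R_1,\dots,R_{l-1})\le S.$$
The location of $Y_i$ is uniform. So, by Pinsker's and Jensen's inequalities, the expected distance between the real and the ideal rule for drawing $\omega_i$ is at most $\sqrt{S/L}$. Summing over the phases, the two distributions of $(Y_i,\Pi_i,\omega_i)_{i\le r}$ are within distance $r\sqrt{S/L}$.

The sketch takes the ideal sequence $(\Pi_i,\omega_i)_{i\le r}$ as shared randomness. It maps row $i$ to the memory $\sigma_i$ reached from $\omega_{i-1}$ by reading the decoys in $\Pi_i$ and then $Y_i$. For each $i$, the decoder draws the remaining decoys of phase $i$, conditioned on their leading from $\sigma_i$ to $\omega_i$. If this is impossible, it draws them arbitrarily. It then runs $\mathcal A$ from $\omega_r$ on the deletions of all decoys.

Applied to the real sequence, this procedure reproduces the output distribution of $\mathcal A$ exactly. The lemma follows. ∎

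## 5 The Streaming Algorithm and the Separation

Algorithm 1 implements the sampling of Section 2.

> **Algorithm 1.** Pick-and-drop with priorities $(K,B)$
>
> For $t=1,\dots,m$:
> 1. For every held $s$, add $2K(x_s,x_t)$ to $c_s$.
> 2. Pick $t$: store $x_t$, set $c_t=p_t=1$, and draw $U_t$.
> 3. For every held $s$, from the youngest to the oldest:
>    - let $\tau$ be the $B$-th largest $c_j/U_j$ over the held $j>s$, or $0$ if there are fewer than $B$;
>    - set $p_s\leftarrow\min\{p_s,\,c_s/(2\tau)\}$;
>    - drop $s$ if $U_s>p_s$.
>
> Output the sum of $c_s/p_s$ over the held $s$.

**Theorem 5.1.** *Let $K$ be a similarity and let $0<\epsilon\le1/2$. On insertion-only streams of length at most $m$, the $K$-moment can be $(1\pm\epsilon)$-approximated in one pass, with probability at least $2/3$, while storing*
$$O\big((\kappa\epsilon^{-2}\log(1/\epsilon)+\log\log m)\log m\big)$$
*elements. The algorithm needs only $m$, an upper bound $\kappa$ on (2), and evaluations of $K$. If the entries of $K$ are multiples of $1/M$ for an integer $M$, each stored element takes $O(\log(nmM))$ bits.*

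*Proof.* We may assume $\epsilon\ge1/m$, since otherwise the bound allows us to store the stream. Choose $B$ by (4) for accuracy $\epsilon/2$. Let $\xi=\epsilon/(100m^2)$, and run Algorithm 1 with every $U_s$ rounded up to a multiple of $\xi^2$. We may decrease $\xi$ slightly so that $1/\xi$ is an integer.

Except with probability $m\xi$, all $U_s$ are at least $\xi$, and rounding changes each priority by a factor of at most $1+\xi$. The first decision that differs from the exact run then requires some $U_s$ to be within a factor $1+\xi$ of $c_s(t)/(2\tau_s(t))$. This threshold is independent of $U_s$, so the event has probability at most $2\xi$ for each pair $(s,t)$. Thus, with probability at least $0.98$, both runs hold the same samples and their outputs agree within a factor $1+\xi$. Correctness follows from Theorem 2.1.

After step 3, at most $B$ held samples have priority in any range $[2^j,2^{j+1})$. Otherwise the oldest of them would have $\tau\ge2^j$ and would have been dropped. All priorities lie in $[1,2m/\xi^2]$, so $O(B\log m)$ samples are held. Finally, each $p_s$ is either $1$ or a fraction formed from two counter values and one rounded $U_j$. This gives the bound in bits. ∎

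**Fact 5.2.** *For all integers $m\ge2$ and $g\ge1$ there is an explicit regular graph with $n=m^{O(g)}$ vertices, girth greater than $4g$, and $\lambda\le m^{-4}$. Two independent uniform vertices are at distance less than $g$ with probability at most $m^{-2}$.*

*Proof.* Let $a,b\equiv1\pmod4$ be distinct primes such that $b>2\sqrt a$ and $a$ is a square modulo $b$. Lubotzky, Phillips and Sarnak [23] (see also [10]) construct an $(a+1)$-regular Cayley graph on $b(b^2-1)/2$ vertices with $\lambda\le2\sqrt a/(a+1)$ and girth at least $2\log_ab$.

By Linnik's theorem (see [13]), the least prime congruent to $1$ modulo $d$ is $d^{O(1)}$. Take the least prime $a\equiv1\pmod{4m^8}$ and the least prime $b\equiv1\pmod{4a^{2g}}$. By quadratic reciprocity, $a$ is a square modulo $b$. The bounds on $n$, $\lambda$ and the girth follow.

A ball of radius $g$ is a tree, so it is at least $a$ times larger than the ball of radius $g-1$. This proves the last claim. ∎

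In this graph, an entry of (7) can be computed with $O(g\log n)$ bits by trying all words of length less than $g$ in the generators. We now prove the main result.

**Theorem 5.3.** *Fix $0<\delta<1/2$ and $0<\epsilon\le1/2$. For all large $m$ there is an explicit similarity $K$ on $n=m^{O(1/\delta)}$ elements with the following properties.*

1. *On every insertion-only stream of length $m^{O(1)}$, the $K$-moment can be $(1\pm\epsilon)$-approximated in one pass with $O(\log^2m\log\log m)$ bits, with probability at least $2/3$.*
2. *For every $\alpha\ge1$, a sketch that $\alpha$-approximates the $K$-moment whenever $\|f\|_1\le m$ needs $\Omega(m^{1/2-\delta}/\alpha^{3/2})$ bits.*
3. *The same lower bound holds for strict turnstile algorithms, even on streams of length at most $2m^2$ whose final vector has $\|f\|_1\le m$.*

*Proof.* Let $g=\lceil3/\delta\rceil$ and $q=\lceil m^{1/g}\rceil$. Define $K$ by (7), with $\theta=1/q$, on the graph of Fact 5.2. Its entries are multiples of $q^{-g}$, and $\kappa\le4g^3$ by Theorem 3.1. Part 1 follows from Theorem 5.1.

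For the lower bounds, put
$$r=\lceil100\alpha q^2\rceil,\qquad N=\lfloor m/r\rfloor,\qquad m'=rN.$$
We may assume $r\le m$, as the claim is trivial otherwise. Consider the two cases of Section 4.

In Case 2, entries of one column are within distance two of each other. Hence
$$F\ge Nr^2/q^2\ge100\alpha m'.$$
In Case 1, Fact 5.2 gives
$$EF\le m'+m'^2(q^{-g}+m^{-2})\le3m',$$
so $F\le60m'$ with probability at least $0.95$. An $\alpha$-approximation therefore reaches $100\alpha m'$ with probability at least $2/3$ in Case 2, and with probability at most $1/3+0.05$ in Case 1. Its two output distributions are at distance greater than $0.28$.

Suppose that $S\le\sqrt N/(20r)$. Split $f$ into the frequency vectors of the rows. Once the randomness is fixed, a sketch applies a symmetric function to each row. Since $\sqrt\lambda\le m^{-2}$, we have $r\eta=O(1/m)$. Theorem 4.1 then bounds the distance by $0.01+O(1/m)$, a contradiction.

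For a strict turnstile algorithm, apply Lemma 4.4 with $L=m$. This adds at most $2r\sqrt{S/m}\le2rS/\sqrt N\le0.1$ to the distance, and we again have a contradiction.

In both models, since $q^3\le8m^\delta$,
$$S>\frac{\sqrt N}{20r}=\Omega\left(\frac{\sqrt m}{r^{3/2}}\right)=\Omega\left(\frac{m^{1/2-\delta}}{\alpha^{3/2}}\right).\qquad∎$$

The exponent $1/2$ in part 2 cannot be raised for any similarity with bounded $\kappa$. The following calculation extends the one in [5] for positive semidefinite matrices.

**Fact 5.4.** *Every similarity has a mergeable summary that gives a $(1\pm\epsilon)$-approximation with probability at least $2/3$, and stores $O(\epsilon^{-2}\sqrt{\kappa m})$ elements in expectation, where $m=\|f\|_1$.*

*Proof.* Give each occurrence a uniform tag in $(0,1]$. Store $m$ and the occurrences whose tags are at most $\rho=\min\{1,20\epsilon^{-2}\sqrt{\kappa/m}\}$. Since $\rho$ does not increase with $m$, such summaries can be merged.

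Estimate $F$ by $m$ plus $\rho^{-2}$ times the sum of $K$ over ordered pairs of distinct stored occurrences. This estimate is unbiased, and it is exact if $\rho=1$. By (2), $Q(e_{x_s},f)\le\sqrt{\kappa F}$. Only pairs that share a position are correlated, so the variance is at most
$$\frac{2F}{\rho^2}+\frac4\rho\sum_sQ(e_{x_s},f)^2\le\frac{2F}{\rho^2}+\frac{4\sqrt\kappa\,F^{3/2}}{\rho}.$$
Since $F\ge m$, this is at most $\epsilon^2F^2/3$ when $\rho<1$. Chebyshev's inequality completes the proof. ∎

For norms, small sketches are governed by embeddings into $\ell_p$ with $p\le2$ [4]. Our next statement shows that insertion-only algorithms can approximate norms that have no small sketch.

**Corollary 5.5.** *Fix $0<\delta<1/2$. For all large $m$ there is a monotone norm on $\mathbb R^n$, $n=m^{O(1/\delta)}$, that can be approximated within a constant factor (depending on $\delta$) with $O(\log^2m\log\log m)$ bits on insertion-only streams of length $m^{O(1)}$. Sketches and strict turnstile algorithms need $\Omega(m^{1/2-\delta}/\alpha^3)$ bits to $\alpha$-approximate it on vectors with $\|f\|_1\le m$.*

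*Proof.* With $K$ from Theorem 5.3, define
$$\|f\|=\inf\Big\{\sum_i\sqrt{Q(u_i)}:\ u_i\ge0,\ \sum_iu_i\ge|f|\Big\},$$
where the sums are finite. This function is homogeneous, subadditive and monotone in $|f|$. By (2), $Q(\sum_iu_i)\le\sqrt\kappa\,\big(\sum_i\sqrt{Q(u_i)}\big)^2$. Hence
$$\kappa^{-1/2}\,Q(|f|)\le\|f\|^2\le Q(|f|).$$
So $\|\cdot\|$ is a norm, and both claims follow from Theorem 5.3. ∎

Theorem 5.3 splits the input into many parts. With a larger universe, two parts are enough.

**Theorem 5.6.** *For all large even $m$ there is an explicit similarity on $2^{O(\log^2m)}$ elements whose moment can be $(1\pm\epsilon)$-approximated with $\operatorname{poly}(1/\epsilon,\log m)$ bits on insertion-only streams of length $m$. Every sketch that gives a $1.4$-approximation needs $\Omega(\sqrt m)$ bits, even if the input is split into only two parts.*

*Proof.* Use Fact 5.2 and (7) with $\theta=1/2$ and $g=\lceil2\log_2m\rceil$. Then $\kappa=O(\log^3m)$, and Theorem 5.1 gives the upper bound.

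Let the parts be $Z,Y\in[n]^N$ with $N=m/2$. If the pairs $(Z_j,Y_j)$ are independent uniform edges, then $F\ge1.5m$. If $Z$ and $Y$ are independent and uniform, then $F\ge m$ and $E(F-m)\le2$, so $F\le1.01m$ with probability $1-o(1)$. A $1.4$-approximation distinguishes these distributions with advantage $1/3-o(1)$. By Lemma 4.3, $(S+1)^2/N\ge1/3-o(1)$. ∎
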